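\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\B}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Finite-dimensional approximation of controlled diffusions with delay:\\ twice the strong order for smooth drift control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

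\begin{abstract}
We approximate controlled stochastic delay differential equations, on a finite horizon, by $(n+1)$-dimensional time-inhomogeneous Markov diffusions. For Lipschitz coefficients and bounded integrated delay kernels of Besov regularity $B^s_{2,\infty}$, the strong error of our scheme is $O(n^{-s})$. Our main result is that the error in the value of the control problem is $O(n^{-2s})$, for every $s>0$. It holds when the control acts on the drift in the direction of the noise, the coefficients and the Hamiltonian are smooth, and the contribution of the initial path is as regular as the kernels. The equation may be nonlinear and degenerate, with delay in the diffusion coefficient. The rate is $n^{-3}$ for moving averages and $n^{-1}$ for pointwise delays. We show that no replacement of the kernel by an exponential polynomial of the same order improves these rates, and that for $s>1/2$ the smoothness of the Hamiltonian cannot be dropped.
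\end{abstract}

\section{Introduction}
This paper is concerned with controlled equations of the form
\begin{equation}\label{intro}
dS_t=b(Y_t,u_t)\,dt+\sigma(Y_t,u_t)\,dW_t,\qquad Y_t=\int_{[0,\infty)}S_{t-\ell}\,\mu(d\ell),
\end{equation}
where $\mu$ is a vector of signed measures. The components of $Y$ may be the present state, moving averages, or delayed values of $S$, and the cost to be minimized depends on $Y$ and $u$. Dynamic programming for \eqref{intro} takes place in a space of paths. If the integrated kernel $K(\ell)=\mu([0,\ell])$ is replaced by a sum of $n$ exponentials, it takes place in $\R^{n+1}$. Since every additional dimension is expensive, one wants to know how fast the resulting value $V^n$ can approach the true value $V$.

Federico and Tankov \cite{FT}, extending Bernhart, Tankov and Warin \cite{BTW}, expand the densities of $\mu$ in Laguerre functions. They bound the mean square error of the output by the squared $L^2$ error of the densities, uniformly in the control, and deduce a bound on $|V-V^n|$. For moving averages, the rate they state gives $|V-V^n|=O(n^{-3/4})$. No choice of exponential polynomials can take such an argument past the strong error, which for moving averages is at best $n^{-3/2}$.

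We first construct a linear scheme, independent of $s$, with strong error $O(n^{-s})$ for bounded $K\in B^s_{2,\infty}$. This needs only the Lipschitz assumptions of \cite{FT}. We then prove that
\[
|V-V^n|\le Cn^{-2s}
\]
for smooth drift control problems (Assumption \ref{B}), when the contribution of the initial path has the regularity of $K$. Controlled volatility, bang-bang control and optimal stopping are covered by the strong estimates only. Unlike \cite{FT}, we keep the contribution of the initial path as an exact deterministic input, and we use exponents of both signs. We make no claim about numerical conditioning.

The difficulty is the term of $V^n-V$ that is linear in the kernel error. It is small because the gradient of $V$ with respect to $K$ inherits the regularity of $K$, up to weights at the two ends of the interval of lags. We derive this from the invariance of the value under deterministic changes of time. The scheme is then graded at both ends to absorb the weights.

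Most of the later work on kernel replacement concerns Volterra equations. Strong bounds in terms of the $L^2$ error of the kernel are given in \cite{AE,AK}, and H\"older norm bounds in \cite{CKP}. Our strong estimates use the same kind of stability argument, together with the idea of \cite{BTW} of approximating the integrated kernel. Markovian approximations of control problems are studied in \cite{AMP,PT}. The closest results on weak errors are for uncontrolled models. Bayer and Breneis \cite{BB}, following \cite{AE}, bound the weak error in the rough Heston model by $\|K-K^n\|_{L^1}$. Bossy, Martinez and Maurer \cite{BMM} bound it, for integrated Gaussian Volterra processes, by the $L^1$ norms of $K-K^n$ and $K^2-(K^n)^2$. See also \cite{CHPP} for a choice of kernels based on Taylor expansions. These papers allow singular kernels, which we do not. For moving averages, however, an $L^1$ bound cannot give more than $n^{-2}$ (Lemma \ref{hankel}), whereas we obtain $n^{-3}$. For the Euler scheme of uncontrolled delay equations, weak order one is proved in \cite{BKMS,CKL}. Lower bounds for rational approximation of delays through Hankel operators are due to Glover, Lam and Partington \cite{GLP}.

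Section \ref{s2} sets out the model. Section \ref{s3} studies the value as a function of the kernel. Section \ref{s4} contains the scheme, the main result (Theorem \ref{main}) and its optimality (Proposition \ref{sharp}). Section \ref{s5} applies the results to control and stopping with moving averages and pointwise delays.

\section{The controlled delay equation and its value}\label{s2}
Let $W$ be a real Brownian motion with its augmented filtration, and let $\mathcal U$ be the set of progressively measurable processes with values in a nonempty Borel subset $U$ of a Euclidean space. The horizon is normalized to $1$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1)$. Constants $C,c>0$ never depend on $n$ or on the control.

Given bounded Borel functions $K,g:[0,1]\to\R^d$, consider
\begin{equation}\label{state}
dS_t=b(Y_t,u_t)\,dt+\sigma(Y_t,u_t)\,dW_t,\qquad Y_t=g(t)+M_t,\qquad M_t=\int_0^tK(t-r)\,dS_r .
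\end{equation}
By the stochastic Fubini theorem, \eqref{intro} with initial path $S_t=x(t)$, $t\le0$, corresponds to
\begin{equation}\label{Kg}
K(\ell)=\mu([0,\ell]),\qquad g(t)=\int_{[0,\infty)}x\big((t-\ell)\wedge0\big)\,\mu(d\ell).
\end{equation}
The state $S$ itself is a component of $Y$ with constant kernel. A component with zero kernel is a deterministic input, for example time. The value is
\[
V=\inf_{u\in\mathcal U}J(u),\qquad J(u)=\E\Big[\int_0^1f(Y_t,u_t)\,dt+\phi(Y_1)\Big].
\]
The first assumption is in force throughout.

\begin{assumption}\label{A}
The functions $b,\sigma,f$ are Borel, and bounded on $\{0\}\times U$. Uniformly in $u$, the functions $b,\sigma$ are Lipschitz in $y$, and
\[
|f(y,u)-f(y',u)|+|\phi(y)-\phi(y')|\le C(1+|y|+|y'|)\,|y-y'|.
\]
\end{assumption}

The second one is used for the doubling of the order.

\begin{assumption}\label{B}
\begin{enumerate}
\item[]
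\item $\sigma$ does not depend on $u$, and $b(y,u)=b_0(y)+\sigma(y)\lambda(y,u)$. Here $b_0$ is Lipschitz, $\lambda$ is bounded and Lipschitz in $y$ uniformly in $u$, and $\lambda,f$ are continuous in $u$.
\item The functions $b_0,\sigma,\phi$ and the Hamiltonian
\[
H(y,z)=\inf_{u\in U}\{f(y,u)+z\lambda(y,u)\}
\]
are $C^\infty$, each of their derivatives has polynomial growth, and $H_{zz}$ is bounded.
\end{enumerate}
\end{assumption}

No ellipticity is required. The case $\lambda=0$ covers uncontrolled equations with smooth data. A controlled example is $U=[-1,1]$, $\lambda=u$, $f=f_0(y)-\sqrt{1-u^2}$ with $f_0$ smooth, for which $H=f_0(y)-\sqrt{1+z^2}$. The definition of $H$ implies
\begin{equation}\label{Hgrowth}
|H_z|\le C,\qquad |H|+|H_y|\le C(1+|y|^2+|z|).
\end{equation}

We shall vary both $K$ and $g$. Fix $\bar\phi=\phi(g(1)+\cdot)$ once and for all, and let $V(K',g')$ be the value for the data $(K',g')$ with terminal cost $\bar\phi(M'_1)$. Thus $V=V(K,g)$. The next lemma is standard; compare \cite{AE,AK}.

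\begin{lemma}\label{stab}
Equation \eqref{state} has a solution with $\sup_t\|Y_t\|_2<\infty$, unique up to modification. If $K,g,K',g'$ are bounded by $C_0$ and $p\ge2$, then $\sup_t\|Y_t\|_p\le C$ and
\[
\sup_t\|M_t-M'_t\|_p+|V(K,g)-V(K',g')|\le C\big(\|K-K'\|_{L^2}+\|g-g'\|_{L^2}\big),
\]
where $C$ depends only on $p$, $C_0$, the coefficients and the costs.
\end{lemma}
\pf The Burkholder and Minkowski inequalities give, for progressive integrands,
\begin{equation}\label{bdg}
\Big\|\int_0^t(B_r\,dr+\Sigma_r\,dW_r)\Big\|_p^2\le C\int_0^t\big(\|B_r\|_p^2+\|\Sigma_r\|_p^2\big)dr .
\end{equation}
Existence, uniqueness and the moment bound follow by Picard iteration and Gronwall's lemma. The same inequality gives
\[
\|M_t-M'_t\|_p^2\le C\|K-K'\|_{L^2}^2+C\int_0^t\big(|g(r)-g'(r)|^2+\|M_r-M_r'\|_p^2\big)dr .
\]
Apply Gronwall's lemma again, and then the Cauchy--Schwarz inequality to the costs.\epf

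We now describe the regularity class. Fix an even real Schwartz function $\eta$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put $\eta_N=N\eta(N\cdot)$ and $F_{[N]}=\eta_N*F$. For $s>0$, let $\B^s$ consist of the restrictions to $[0,1]$ of the bounded functions in $B^s_{2,\infty}(\R)$. These are the bounded $F\in L^2(\R)$ such that
\begin{equation}\label{besov}
\|F-F_{[N]}\|_{L^2}\le CN^{-s},\qquad N\ge1 .
\end{equation}
For each $F\in\B^s$ we fix such an extension. Vector functions are treated componentwise. Throughout, $m=\lfloor s\rfloor+1$.

The function $F_{[2N]}-F_{[N]}$ has spectrum in $[-2N,2N]$. By Bernstein's inequalities, its $i$th derivative is $O(N^{i-s})$ in $L^2$ and $O(N^{i+1/2-s})$ in $L^\infty$. Summing over dyadic scales, and using $0<m-s\le1$, we get
\begin{gather}
\|F_{[N]}\|_\infty\le C,\qquad \|F_{[N]}\|_{H^m}\le CN^{m-s},\label{moll1}\\
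\|F_{[N]}\|_{C^{m-2}}\le C,\qquad \|F_{[N]}\|_{C^{m-1}}\le CN^{(m-s)/2}\qquad\text{if }m\ge2.\label{moll2}
\end{gather}

\section{The value as a function of the kernel}\label{s3}
In this section Assumption \ref{B} holds.

\subsection{Backward representation}
A change of time destroys the convolution structure, so we enlarge the set of parameters. Let $\Delta=\{(t,r):0\le r\le t\le1\}$ and
\[
\mathcal P=C([0,1])\times C([0,1];\R^d)\times C(\Delta;\R^d),
\]
with the supremum norm $\|\cdot\|_\infty$. For $\bp=(a,g,k)\in\mathcal P$ we also use the weaker norm
\[
[\bp]=\|a\|_\infty+\|g\|_{L^2}+\sup_t\|k(t,\cdot)\|_{L^2(0,t)}+\sup_r\|k(\cdot,r)\|_{L^2(r,1)} .
\]
We identify $e\in C(\Delta;\R^d)$ with $(0,0,e)$. For $F\in C([0,1];\R^d)$ we put $\check F(t,r)=F(t-r)$, so that $[\check F]=2\|F\|_{L^2}$.

Set $G(a,y,z)=e^aH(y,e^{-a/2}z)$ and consider
\begin{equation}\label{fb}
\begin{aligned}
M_t&=\int_0^tk(t,r)\big(e^{a(r)}b_0(Y_r)\,dr+e^{a(r)/2}\sigma(Y_r)\,dW_r\big),\qquad Y=g+M,\\
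P_t&=\bar\phi(M_1)+\int_t^1G(a(r),Y_r,Z_r)\,dr-\int_t^1Z_r\,dW_r .
\end{aligned}
\end{equation}
The forward equation is solved as in Lemma \ref{stab}. The backward equation has square integrable data and a driver that is uniformly Lipschitz in $z$. It therefore has a unique square integrable solution \cite[Theorem 2.1]{EPQ}. Define $\Phi(\bp)=P_0$.

For a smooth increasing diffeomorphism $\varphi$ of $[0,1]$, put
\[
k^\varphi(t,r)=k(\varphi(t),\varphi(r)),\qquad \bp^\varphi=(a\circ\varphi+\log\varphi',\ g\circ\varphi,\ k^\varphi).
\]
Part (i) below is the usual verification argument; see \cite{EPQ}, and \cite{FMT} for delay equations.

\begin{lemma}\label{rep}
\begin{enumerate}
\item[]
\item[(i)] If $K',g'$ are continuous, then $\Phi(0,g',\check K')=V(K',g')$.
\item[(ii)] $\Phi(\bp^\varphi)=\Phi(\bp)$ for all $\bp$ and $\varphi$.
\end{enumerate}
\end{lemma}
\pf (i) Regard the processes $Y,Z$ of \eqref{fb} as progressive functionals $\mathsf Y,\mathsf Z$ on Wiener space. Let $Y^u$ be the controlled solution, and set $\widetilde W=W+\int_0^\cdot\lambda(Y^u_t,u_t)dt$. By Girsanov's theorem, $\widetilde W$ is a Brownian motion under an equivalent measure $\mathbb Q$, and $\|d\mathbb P/d\mathbb Q\|_{L^2(\mathbb Q)}\le C$. Pathwise uniqueness gives $Y^u=\mathsf Y(\widetilde W)$. With $Z=\mathsf Z(\widetilde W)$, the backward equation yields
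\begin{equation}\label{verif}
J(u)-\Phi(0,g',\check K')=\E\int_0^1\big\{f(Y^u_t,u_t)+Z_t\lambda(Y^u_t,u_t)-H(Y_t^u,Z_t)\big\}dt\ \ge0 .
\end{equation}

Conversely, choose on Wiener space a progressive functional $\mathsf u$, with values in a countable dense subset of $U$, that makes the expression in braces at most $\varepsilon$. For every control value this expression is bounded by the square integrable process $C(1+|\mathsf Y|^2+|\mathsf Z|)$. We may therefore alter $\mathsf u$ on a set of small product measure, keeping the $L^2$ norm of the expression below $2\varepsilon$, so that it takes finitely many values and, on each interval $(t_i,t_{i+1}]$ of a deterministic partition, equals a function of the path up to $t_i$. Solving the state equation one interval after another produces $u\in\mathcal U$ with $u=\mathsf u(\widetilde W)$. By the Cauchy--Schwarz inequality under $\mathbb Q$, the right side of \eqref{verif} is then at most $C\varepsilon$.

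(ii) The process $\int_0^t\varphi'(r)^{-1/2}dW_{\varphi(r)}$ is a Brownian motion that generates the time-changed filtration. With this Brownian motion, $(M\circ\varphi,\,P\circ\varphi,\,\sqrt{\varphi'}\,Z\circ\varphi)$ solves \eqref{fb} for the parameter $\bp^\varphi$.\epf

\subsection{Differentiability}
\begin{proposition}\label{smooth}
The map $\Phi$ is $C^\infty$ on $(\mathcal P,\|\cdot\|_\infty)$. For $\|\bp\|_\infty\le C_0$, $e\in C(\Delta;\R^d)$, $\bq,\bq_i\in\mathcal P$ and $l\ge0$,
\begin{align}
|D^{l+1}\Phi(\bp)(\bq_1,\dots,\bq_l,e)|&\le C_l\,[e]\prod_{i=1}^l\|\bq_i\|_\infty,\label{da}\\
|D^2\Phi(\bp)(\bq,e)|&\le C\,[\bq]\,[e].\label{db}
\end{align}
\end{proposition}
\pf We prove the bounds for the Euler scheme (see \cite{BT}), where differentiability is evident, and pass to the limit. As in \cite{EPQ,Iz}, $Z$ is estimated through a derivative of $P$ with respect to the noise.

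Let $h=1/N$, $t_i=ih$, $w_i=W_{t_{i+1}}-W_{t_i}$, and let $\E_i$ be conditional expectation at time $t_i$. Write $a_i,g_i,k_{ij}$ for grid values, and define
\begin{gather*}
M_i=\sum_{j<i}k_{ij}\xi_j,\qquad \xi_j=B_jh+\Sigma_jw_j,\qquad Y_i=g_i+M_i,\\
B_j=e^{a_j}b_0(Y_j),\qquad \Sigma_j=e^{a_j/2}\sigma(Y_j),\\
P_N=\bar\phi(M_N),\qquad Z_i=h^{-1}\E_i[P_{i+1}w_i],\qquad P_i=\E_iP_{i+1}+hG(a_i,Y_i,Z_i).
\end{gather*}
The variables $M_i,P_i,Z_i$ are smooth functions of the grid values and of $w_0,\dots,w_{i-1}$. Their derivatives grow polynomially in $w$, locally uniformly in the grid values. Hence we may differentiate under expectations and integrate by parts in $w$.

We say that a sequence $(A_i)$ lies in $\cS$, in $\cL$, or in $\cH^\gamma$ ($\gamma=1,2$) if, respectively,
\[
\max_i\|A_i\|_p,\qquad \sum_ih\|A_i\|_p^2,\qquad \Big\|\sum_ih|A_i|^\gamma\Big\|_p
\]
is bounded for each $p<\infty$. Bounds are understood to be uniform in small $h$, in $\|\bp\|_\infty\le C_0$, and in the choice of the derivatives of a given order that appear below. We have
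\[
\cS\subset\cL\subset\cH^2\subset\cH^1,\qquad \cS\cdot\cS\subset\cS,\qquad\cS\cdot\cL\subset\cL,\qquad\cH^2\cdot\cH^2\subset\cH^1 .
\]
Fix $e$ and $\bq$ with $[e],[\bq]<1$. For small $h$, the Riemann sum versions of these norms are also at most $1$.

\emph{Step 1: a linear recursion.} Suppose that $\beta,R$ are adapted, $|\beta_i|\le C$, and
\begin{equation}\label{lin}
A_i=\E_iA_{i+1}+h\beta_i\zeta_i+hR_i,\qquad\zeta_i=h^{-1}\E_i[A_{i+1}w_i],\qquad i_0\le i<N .
\end{equation}
If $R\in\cH^1$ and $A_N$ is bounded in every $L^p$, we claim that $A\in\cS$ and $\zeta\in\cH^2$ on this range of indices. Iteration gives
\begin{equation}\label{linrep}
A_i=\E_i\Big[\prod_{j=i}^{N-1}(1+\beta_jw_j)\Big(A_N+h\sum_{j=i}^{N-1}R_j\Big)\Big].
\end{equation}
The product has a bounded conditional second moment. The conditional Cauchy--Schwarz inequality and Doob's inequality thus bound $\max_i|A_i|$ in $L^p$ for $p>2$.

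The martingale differences $d_i=A_{i+1}-A_i+h\beta_i\zeta_i+hR_i$ satisfy $h\zeta_i^2\le\E_id_i^2$. For a block $I$ of consecutive indices with $h|I|\le\tau$, Burkholder's inequality for the conditional square function gives
\[
\Big\|\Big(\sum_Ih\zeta_i^2\Big)^{1/2}\Big\|_p\le C\Big\|\sum_Id_i\Big\|_p\le C+C\sqrt\tau\,\Big\|\Big(\sum_Ih\zeta_i^2\Big)^{1/2}\Big\|_p .
\]
Choose $\tau$ small and sum over the blocks. This proves the claim.

\emph{Step 2: forward derivatives.} Let $\partial^\alpha$ denote a product of $|\alpha|$ derivatives. Each of them is either some $\partial_j=\partial/\partial w_j$, or a parameter derivative in a direction of supremum norm at most $1$. Then $\partial^\alpha M_i$ equals
\[
\sum_{j<i}\big\{\partial^\alpha(k_{ij}B_j)\,h+\partial^\alpha(k_{ij}\Sigma_j)\,w_j\big\}
\]
plus at most $|\alpha|$ terms $\partial^{\alpha'}(k_{ij}\Sigma_j)$ with $|\alpha'|<|\alpha|$. For $|\alpha|\ge1$, the top order derivative $\partial^\alpha M_j$ enters with a bounded coefficient, because $b_0,\sigma$ are Lipschitz. Induction, \eqref{bdg} and Gronwall's lemma give $\partial^\alpha M\in\cS$ for all $\alpha$.

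If $\partial^\alpha$ contains only parameter derivatives, the same induction gives $\partial^\alpha\partial_eM\in\cS$. The only new term is $\sum_{j<i}e_{ij}\partial^\alpha\xi_j$, whose squared $L^p$ norm is at most $C\sum_{j<i}h|e_{ij}|^2\le C$.

\emph{Step 3: backward derivatives.} We prove by induction on $l$ that
\begin{equation}\label{ind}
\partial^\alpha P\in\cS,\qquad\partial^\alpha Z\in\cH^2\qquad\text{for }|\alpha|\le l .
\end{equation}
Let $i_0$ be the least nonnegative integer exceeding every $j$ for which $\partial_j$ occurs in $\partial^\alpha$. For $i<i_0$ both derivatives vanish. For $i\ge i_0$, Gaussian integration by parts gives $\partial^\alpha Z_i=\E_i[\partial_i\partial^\alpha P_{i+1}]$. Hence \eqref{ind} implies
\begin{equation}\label{ind2}
\partial^\alpha Z\in\cS\qquad\text{for }|\alpha|\le l-1 .
\end{equation}

For $l=0$, apply Step 1 with $R_i=G(a_i,Y_i,0)$ and with $\beta_i$ a difference quotient of $G$ in $z$. For $|\alpha|=l\ge1$, the pair $(\partial^\alpha P,\partial^\alpha Z)$ solves \eqref{lin} with
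\[
\beta_i=G_z(a_i,Y_i,Z_i),\qquad R_i=\partial^\alpha\{G(a_i,Y_i,Z_i)\}-\beta_i\,\partial^\alpha Z_i .
\]
Its terminal value is controlled by Step 2, so it remains to check that $R\in\cH^1$. For $l=1$ this follows from $|G_a|+|G_y|\le C(1+|y|^2+|z|)$, a consequence of \eqref{Hgrowth}. For $l\ge2$ we already know that $Z\in\cS$, so all partial derivatives of $G$ along the solution lie in $\cS$. In each term of $R$, every factor lies in $\cS$, except for derivatives of $Z$ of order $l-1$, which lie in $\cH^2$. Two such factors occur together only if $l=2$, and then their coefficient is the bounded function $G_{zz}$. Thus \eqref{ind} and \eqref{ind2} hold for all $l$.

Now let $\partial^\alpha$ contain only parameter derivatives, and consider $(\partial^\alpha\partial_eP,\partial^\alpha\partial_eZ)$. Each term of its source has exactly one factor containing $\partial_e$. By Step 2 and induction on $|\alpha|$, that factor lies in $\cH^2$. The other factors lie in $\cS$. Step 1 gives $\partial^\alpha\partial_eP\in\cS$ and $\partial^\alpha\partial_eZ\in\cH^2$. This proves \eqref{da} for the scheme.

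\emph{Step 4: two directions in the weak norm.} Write $\bq=(a',g',k')$. By \eqref{bdg},
\[
\|\partial_\bq M_i\|_p^2\le C+C\sum_{j<i}h\big(|k'_{ij}|^2+|g_j'|^2+\|\partial_\bq M_j\|_p^2\big).
\]
Hence $\partial_\bq M\in\cS$ and $\partial_\bq Y,\partial_\bq B,\partial_\bq\Sigma\in\cL$. Step 1 then gives $\partial_\bq Z\in\cH^2$. Next, $\partial_\bq\partial_eM=\Xi+\Xi'$, where
\[
\Xi_i=\sum_{j<i}e_{ij}\,\partial_\bq\xi_j,\qquad\Xi'_i=\sum_{j<i}\big(k'_{ij}\,\partial_e\xi_j+k_{ij}\,\partial_\bq\partial_e\xi_j\big).
\]
We have $\|\Xi_i\|_p^2\le C\sum_{j<i}h|e_{ij}|^2(\|\partial_\bq B_j\|_p^2+\|\partial_\bq\Sigma_j\|_p^2)$. Summing over $i$, and using $\sum_{i>j}h|e_{ij}|^2\le1$, we get $\Xi\in\cL$. Up to terms in $\cL$, the sequences $\partial_\bq\partial_eB$ and $\partial_\bq\partial_e\Sigma$ are linear in $\Xi+\Xi'$ with bounded coefficients. Therefore $\Xi'\in\cS$, by \eqref{bdg} and Gronwall's lemma.

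It follows that the source in the recursion for $\partial_\bq\partial_eP$ lies in $\cH^1$; here we use again that $G_{zz}$ is bounded. The terminal value is bounded in every $L^p$, except possibly for the term $\nabla\bar\phi(M_N)\cdot\Xi_N$. Put $\Gamma_i=\prod_{j<i}(1+\beta_jw_j)$ and $\Theta=\Gamma_N\nabla\bar\phi(M_N)$. By \eqref{linrep} and integration by parts in $w_j$,
\[
\partial_\bq\partial_eP_0=O(1)+\E[\Theta\cdot\Xi_N]=O(1)+\sum_{j<N}h\,e_{Nj}\cdot\E\big[\Theta\,\partial_\bq B_j+(\partial_j\Theta)\,\partial_\bq\Sigma_j\big].
\]
Now $\Gamma\in\cS$, and $\partial_j\beta\in\cS$ by Step 3. Moreover,
\[
\partial_j\Gamma_i=\Gamma_j\beta_j\mathbf 1_{j<i}+\sum_{l<i}(\beta_l\,\partial_j\Gamma_l+\Gamma_l\,\partial_j\beta_l)\,w_l ,
\]
so $\partial_j\Gamma\in\cS$ by Gronwall's lemma. Thus $\|\Theta\|_2+\max_j\|\partial_j\Theta\|_2\le C$. The Cauchy--Schwarz inequality gives $|\partial_\bq\partial_eP_0|\le C$, which is \eqref{db} for the scheme.

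\emph{Step 5: the limit.} In this step $(Y^c,P^c,Z^c)$ denotes the solution of \eqref{fb}. By uniform continuity of $\bp$ and Gronwall's lemma, the forward scheme converges in every $L^p$, uniformly in time. Let $\pi_h$ be the orthogonal projection of $L^2(dt\otimes\mathbb P)$ onto the adapted step processes of the grid. Write $P_{i+1}-\E_iP_{i+1}=\int_{t_i}^{t_{i+1}}\bar Z\,dW$, so that $\pi_h\bar Z=Z_i$ on $[t_i,t_{i+1})$. On this interval put
\[
\rho_r=G(a(r),Y^c_r,Z^c_r)-G(a_i,Y_i,(\pi_hZ^c)_r).
\]
Since $\pi_hZ^c\to Z^c$, \eqref{Hgrowth} and uniform integrability give $\rho\to0$ in $L^2(dt\otimes\mathbb P)$. For $\varepsilon_i=P^c_{t_i}-P_i$ and any $\gamma>0$, It\^o's isometry and Young's inequality give
\[
\E\varepsilon_i^2+\E\int_{t_i}^{t_{i+1}}|Z^c-\bar Z|^2\le(1+\gamma h)\E\varepsilon_{i+1}^2+C(h+\gamma^{-1})\,\E\int_{t_i}^{t_{i+1}}\big(\rho^2+|Z^c-\bar Z|^2\big).
\]
For large $\gamma$ and small $h$ the last term is absorbed on the left, and iteration gives $\varepsilon_0\to0$.

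On each finite-dimensional subspace of $\mathcal P$, the discrete values have locally uniformly bounded derivatives of all orders, by Step 3. By the Arzel\`a--Ascoli theorem they converge to $\Phi$ with all derivatives. The directional derivatives of $\Phi$ are therefore multilinear, are bounded on bounded sets, and satisfy \eqref{da} and \eqref{db}. Taylor's formula shows that they are Fr\'echet derivatives.\epf

\subsection{Regularity of the gradient}
Let $K,g\in\B^s$ and $\bp_n=(0,g_{[n]},\check K_{[n]})$. By \eqref{moll1}, $\|\bp_n\|_\infty\le C$. By \eqref{da} with $l=0$, there is $\psi_n\in L^2(0,1;\R^d)$ such that
\[
D\Phi(\bp_n)(\check F)=\langle\psi_n,F\rangle\qquad\text{for all continuous }F.
\]
With derivatives taken in the sense of distributions on $(0,1)$, define
\[
\omega(\ell)=\ell(1-\ell^2),\qquad\|\psi\|_{l,\omega}=\sum_{j=0}^l\|\omega^j\psi^{(j)}\|_{L^2(0,1)} .
\]
The next proof converts smooth dependence on parameters into regularity by means of a symmetry, in the spirit of the parameter trick for parabolic equations \cite{An}.

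\begin{proposition}\label{grad}
If $K,g\in\B^s$, then $\|\psi_n\|_{m,\omega}\le Cn^{m-s}$.
\end{proposition}
\pf Write $\Lambda=D\Phi(\bp_n)$. Differentiating the identity of Lemma \ref{rep}(ii) in the kernel gives
\begin{equation}\label{equiv}
\Lambda(e^\varphi)=D\Phi\big(\bp_n^{\varphi^{-1}}\big)(e).
\end{equation}
The flows of the vector fields $\mathsf v_1(t)=t(1-t)$ and $\mathsf v_2(t)=t^2(1-t)$ are increasing diffeomorphisms of $[0,1]$. Their action on functions on $\Delta$ is generated by
\[
\cX_i=\mathsf v_i(t)\,\partial_t+\mathsf v_i(r)\,\partial_r .
\]
Fix $1\le j\le m$ and $i_1,\dots,i_j\in\{1,2\}$. For $\theta\in\R^j$ let
\[
\varphi_\theta=\exp(\theta_j\mathsf v_{i_j})\circ\dots\circ\exp(\theta_1\mathsf v_{i_1}),\qquad\bp(\theta)=\bp_n^{\varphi_\theta^{-1}} .
\]
The map $\theta\mapsto\bp(\theta)\in\mathcal P$ is smooth. For smooth $e$, apply $\partial_{\theta_1}\cdots\partial_{\theta_j}$ to \eqref{equiv} at $\theta=0$:
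\begin{equation}\label{faa}
\Lambda(\cX_{i_1}\cdots\cX_{i_j}e)=\sum_{\{I_1,\dots,I_l\}}D^{l+1}\Phi(\bp_n)(\bq_{I_1},\dots,\bq_{I_l},e).
\end{equation}
The sum runs over the partitions of $\{1,\dots,j\}$, and $\bq_I=(\prod_{i\in I}\partial_{\theta_i})\bp(0)$.

The first component of $\bq_I$ does not depend on $n$. The other two are combinations, with fixed smooth coefficients, of $g_{[n]}^{(i)}(t)$ and of $K_{[n]}^{(i)}(t-r)$, with $i\le|I|$. By \eqref{moll1}, $[\bq_I]\le Cn^{m-s}$. So \eqref{db} bounds the term of \eqref{faa} with $l=1$ by $Cn^{m-s}[e]$. If $l\ge2$, every block has at most $m-1$ elements, and at most two blocks have exactly $m-1$. By \eqref{moll2}, $\prod_i\|\bq_{I_i}\|_\infty\le Cn^{m-s}$, and \eqref{da} applies. Hence, including the trivial case $j=0$,
\begin{equation}\label{words}
|\Lambda(\cX_{i_1}\cdots\cX_{i_j}e)|\le Cn^{m-s}[e],\qquad0\le j\le m .
\end{equation}

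We now return to convolution kernels. With $\ell=t-r$,
\[
\mathsf v_1(t)-\mathsf v_1(r)=\ell(1-t-r),\qquad\mathsf v_2(t)-\mathsf v_2(r)=\ell\big((t+r)(1-t-r)+tr\big).
\]
It follows that
\[
(1-3t-3r)\big(\mathsf v_1(t)-\mathsf v_1(r)\big)+4\big(\mathsf v_2(t)-\mathsf v_2(r)\big)=\ell\big(1-(t+r)^2+4tr\big)=\omega(\ell).
\]
Thus $\mathcal Y=(1-3t-3r)\cX_1+4\cX_2$ acts on functions of $t-r$ as $\omega\partial_\ell$. Commuting the coefficients to the right, we can write $\mathcal Y^je$ as a finite sum of terms $\cX_{i_1}\cdots\cX_{i_l}(\pi e)$, with $l\le j$ and fixed polynomials $\pi$. Since $[\pi\check F]\le C\|F\|_{L^2}$, \eqref{words} gives
\[
|\langle\psi_n,(\omega\partial_\ell)^jF\rangle|\le Cn^{m-s}\|F\|_{L^2},\qquad F\in C_c^\infty(0,1),\quad0\le j\le m .
\]
That is, $\|(\partial_\ell\circ\omega)^j\psi_n\|_{L^2}\le Cn^{m-s}$. Finally, $(\partial_\ell\circ\omega)^j\psi-\omega^j\psi^{(j)}$ is a combination of the $\omega^i\psi^{(i)}$, $i<j$, with polynomial coefficients. Induction on $j$ completes the proof.\epf

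\section{Markovian approximations}\label{s4}
\subsection{Preliminaries}
We need sums of exponentials whose error is nearly orthogonal to every function with the weighted regularity just obtained.

\begin{proposition}\label{approx}
For each $n\ge1$ there are real numbers $\nu_1,\dots,\nu_n$ and a linear map $\Pi_n$ from $L^\infty(0,1)$ to the span of the functions $e^{\nu_k\ell}$, with the following properties.
\begin{enumerate}
\item[(i)] On $[0,1]$, $\Pi_nF$ is bounded by $C\|F\|_\infty$ and has total variation at most $Cn\|F\|_\infty$.
\item[(ii)] For every $s>0$, $F\in\B^s$ and integer $l\ge0$, there is $C$ such that, for all $\psi$ and $n$,
\[
|\langle\psi,F-\Pi_nF\rangle|\le Cn^{-s-l}\|\psi\|_{l,\omega}.
\]
In particular, $\|F-\Pi_nF\|_{L^2}\le Cn^{-s}$.
\end{enumerate}
\end{proposition}
\pf \emph{Step 1: one scale.} Let $I=[\frac16,\frac23]$ and $I'=(\frac1{12},\frac56)$. Identify $\xi\in(0,\infty)$ with $\vartheta\in(0,\pi)$ through $e^{-\xi}=(1+\cos\vartheta)/2$. For $v$ supported in $I$, let $\tilde v(\vartheta)=v(\xi)/(e^{-\xi}-e^{-2\xi})$, extended to an even $2\pi$-periodic function. Set $Q_0v=0$ and, for integers $N\ge1$,
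\[
Q_Nv(\xi)=(e^{-\xi}-e^{-2\xi})\,(\eta_N*\tilde v)(\vartheta).
\]
Since $\eta_N*\tilde v$ is a cosine polynomial of degree less than $N$, $Q_Nv$ is a combination of $e^{-\xi},\dots,e^{-(N+1)\xi}$. Also
\begin{equation}\label{Qsup}
|Q_Nv(\xi)|\le C(e^{-\xi}-e^{-2\xi})\|v\|_\infty .
\end{equation}
By Bernstein's inequality in $\vartheta$, the total variation of $Q_Nv$ is at most $CN\|v\|_\infty$.

For integers $i,l\ge0$ we claim that
\begin{equation}\label{block}
\Big|\int_0^\infty\Psi\,(v-Q_Nv)\,d\xi\Big|\le C(1+N)^{-i-l}\|v\|_{H^i}\big(\|\Psi\|_{L^2(0,\infty)}+\|\Psi\|_{H^l(I')}\big).
\end{equation}
This is clear for $N=0$. For $N\ge1$, take $\chi_1\in C_c^\infty(I')$ equal to $1$ near $I$. For the part $\chi_1\Psi$, change variables to $\vartheta$ and use Parseval's identity: the multiplier $1-\hat\eta(k/N)$ is bounded and vanishes for $|k|\le N/2$. On the support of $1-\chi_1$ we have $v=0$, and $\vartheta$ stays a fixed distance away from the support of $\tilde v$. The rapid decay of $\eta$ gives $|Q_Nv(\xi)|\le CN^{-i-l}e^{-\xi}\|v\|_{L^2}$ there. This proves \eqref{block}.

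\emph{Step 2: definition of $\Pi_n$.} Take a smooth $\chi_0$ with $\chi_0=1$ on $(-\infty,\frac13]$ and $\chi_0(\ell)+\chi_0(1-\ell)=1$. Then $\chi=\chi_0-\chi_0(2\,\cdot)$ is supported in $I$. Put
\[
v_j^-(\xi)=\chi(\xi)F(2^{-j}\xi),\qquad v_j^+(\xi)=\chi(\xi)F(1-2^{-j}\xi).
\]
On $(0,1)$ we have $F(\ell)=\sum_{j\ge0}\{v^-_j(2^j\ell)+v_j^+(2^j(1-\ell))\}$. Define
\[
\Pi_nF(\ell)=\sum_{j\ge0}\big\{Q_{N_j}v_j^-(2^j\ell)+Q_{N_j}v_j^+(2^j(1-\ell))\big\},\qquad N_j=\Big\lfloor\frac n{8(1+j)^2}\Big\rfloor .
\]
At most $4\sum_jN_j\le n$ exponents occur. The bound on the variation follows from Step 1. The uniform bound follows from \eqref{Qsup}, because $\sum_j(e^{-2^j\ell}-e^{-2^{j+1}\ell})\le1$. This proves (i).

\emph{Step 3: the error.} Consider $v_j^-$; the case of $v_j^+$ is the same after reflection. Let $L=2^j(1+N_j)$. The decomposition $F=(F-F_{[L]})+F_{[L]}$ splits $v_j^-$ as $v^0+v^1$. By \eqref{besov}, \eqref{moll1} and scaling,
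\[
\|v^0\|_{L^2}\le C2^{j/2}L^{-s},\qquad\|v^1\|_{H^m}\le C\big(1+2^{j/2-jm}L^{m-s}\big).
\]
For the second bound we used that, on $I$, the intermediate derivatives are controlled by those of orders $0$ and $m$. Hence
\[
\|v^0\|_{L^2}+(1+N_j)^{-m}\|v^1\|_{H^m}\le C(1+2^{j/2-js})(1+N_j)^{-s}.
\]
Let $\Psi(\xi)=\psi(2^{-j}\xi)\mathbf 1_{\xi<2^j}$. On $2^{-j}I'$ the weight $\omega$ is comparable to $2^{-j}$, so the last factor in \eqref{block} is at most $C2^{j/2}\|\psi\|_{l,\omega}$. Apply \eqref{block} to $v^0$ with $i=0$ and to $v^1$ with $i=m$, and note that $d\ell=2^{-j}d\xi$. Summing over $j$, we obtain
\[
|\langle\psi,F-\Pi_nF\rangle|\le C\|\psi\|_{l,\omega}\sum_{j\ge0}(2^{-j/2}+2^{-js})(1+N_j)^{-s-l}.
\]
Since $1+N_j\ge n/(8(1+j)^2)$, (ii) follows.\epf

\subsection{The approximating diffusion and its error}
Define $K^n$ by applying $\Pi_n$ to each nonconstant component of $K$, and leaving the constant components unchanged. Then $K^n(\ell)=c_0+\sum_{k=1}^nc_ke^{\nu_k\ell}$ with $c_k\in\R^d$. With this kernel, \eqref{state} becomes
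\begin{equation}\label{markov}
\begin{cases}
dS^n_t=b(Y^n_t,u_t)\,dt+\sigma(Y^n_t,u_t)\,dW_t,&S^n_0=S_0,\\[2pt]
dX^k_t=\nu_kX^k_t\,dt+dS^n_t,&X_0^k=0,\quad k=1,\dots,n,\\[2pt]
Y^n_t=g(t)+c_0(S^n_t-S_0)+\sum_{k=1}^nc_kX^k_t .
\end{cases}
\end{equation}
This is a controlled Markov diffusion of dimension $n+1$, whatever the number $d$ of kernels. Its value is $V^n=V(K^n,g)$.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, let $s>0$ and $K\in\B^s$, and let $g$ be bounded.
\begin{enumerate}
\item[(i)] We have $|V-V^n|\le Cn^{-s}$. Uniformly in $u\in\mathcal U$, and for every $\varepsilon>0$,
\[
\sup_{t\le1}\E|Y_t-Y^n_t|^2\le Cn^{-2s},\qquad\E\Big[\sup_{t\le1}|Y_t-Y_t^n|^2\Big]\le C_\varepsilon n^{-2s+\varepsilon},
\]
where $Y-Y^n$ is taken in its continuous version.
\item[(ii)] If moreover Assumption \ref{B} holds and $g\in\B^s$, then
\[
|V-V^n|\le Cn^{-2s}.
\]
\end{enumerate}
\end{theorem}
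\pf (i) The kernels $K^n$ are uniformly bounded, and $\|K-K^n\|_{L^2}\le Cn^{-s}$. Lemma \ref{stab} gives the bound on the values, and also $\|Y_t-Y_t^n\|_p\le C_pn^{-s}$ for all $p$.

Let $\kappa=\min(s,\frac12)$, and set the kernels equal to zero at negative lags. Since $K\in\B^s$, and by Proposition \ref{approx}(i), we have for $0<\tau\le1$
\[
\|K-K(\cdot-\tau)\|_{L^2(0,1)}\le C\tau^\kappa,\qquad\|K^n-K^n(\cdot-\tau)\|_{L^2(0,1)}\le C(n\tau)^{1/2}.
\]
By \eqref{bdg}, the increments of $Y-Y^n$ over a time $\tau$ are at most $C_pn^{1/2}\tau^\kappa$ in $L^p$. For $p>2/\kappa$, Kolmogorov's criterion bounds its $\kappa/2$-H\"older seminorm by $C_pn^{1/2}$ in $L^p$. Using a grid of mesh $1/L$, we get
\[
\Big\|\sup_t|Y_t-Y_t^n|\Big\|_p\le C_p\big(L^{1/p}n^{-s}+L^{-\kappa/2}n^{1/2}\big).
\]
Take $L=\lceil n^{(2s+1)/\kappa}\rceil$, and then $p$ large.

(ii) Let $K',K'',g'$ be continuous and bounded by a fixed constant, and put $F=K''-K'$. By Lemma \ref{rep}(i),
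\[
V(K'',g')-V(K',g')=\int_0^1D\Phi(0,g',\check K'+\theta\check F)(\check F)\,d\theta .
\]
Compare the integrand with $D\Phi(\bp_n)(\check F)=\langle\psi_n,F\rangle$ by means of \eqref{db}. This gives
\[
|V(K'',g')-V(K',g')-\langle\psi_n,F\rangle|\le C\|F\|_{L^2}\big(\|F\|_{L^2}+\|K'-K_{[n]}\|_{L^2}+\|g'-g_{[n]}\|_{L^2}\big).
\]
By Lemma \ref{stab} and bounded approximation in $L^2$, the inequality extends to bounded Borel $K',K'',g'$. Take $(K',K'',g')=(K,K^n,g)$. The right side is then at most $Cn^{-2s}$. Finally, Propositions \ref{approx}(ii) and \ref{grad} give
\[
|\langle\psi_n,K^n-K\rangle|\le Cn^{-s-m}\|\psi_n\|_{m,\omega}\le Cn^{-2s},
\]
which completes the proof.\epf

\subsection{Optimality}
Let $\mathcal E_n$ be the set of functions $\ell\mapsto\mathbf c^\top e^{\ell\mathbf A}\mathbf c'$, where $\mathbf A$ is any real square matrix of size $n+1$ and $\mathbf c,\mathbf c'\in\R^{n+1}$. It contains the components of $K^n$, and the integrated kernels of the $(n+1)$-dimensional representations of \cite{BTW,FT}. We consider the following pairs $(F,s)$, where $0<\delta<1$:
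\begin{enumerate}
\item[(a)] the pointwise delay $F=\mathbf 1_{[\delta,1]}$, with $s=1/2$;
\item[(b)] the moving average $F(\ell)=\min(\ell/\delta,1)$, with $s=3/2$;
\item[(c)] $F(\ell)=\sum_{k\ge1}\epsilon_kk^{-s-1/2}\cos(4\pi k\ell)$, with any $s>0$.
\end{enumerate}
In (c), $\epsilon_k=\pm1$ are the Rudin--Shapiro signs, which satisfy $|\sum_{k\le N}\epsilon_ke^{ik\vartheta}|\le C\sqrt N$ for all $N$ and $\vartheta$ \cite{Ru}. Summation by parts shows that the $j$th dyadic block of the series is uniformly $O(2^{-js})$. So $F\in\B^s$ in case (c), as in (a) and (b). The next lemma uses the Hankel operator argument of \cite{GLP}.

\begin{lemma}\label{hankel}
In each of the three cases, every $\tilde F\in\mathcal E_n$ satisfies
\[
\|F-\tilde F\|_{L^2}\ge cn^{-s},\qquad\|F-\tilde F\|_{L^1}\ge cn^{-s-1/2}.
\]
\end{lemma}
\pf On some interval $(\ell_0,\ell_0+2\tau)\subset(0,1)$, $F$ is the sum of a polynomial and a $\tau$-periodic function $F_0$ whose Fourier coefficients satisfy $|\hat F_0(k)|\ge c|k|^{-s-1/2}$ for $k\ne0$. In (c), take $\tau=1/2$. In (a) and (b), center the interval at $\delta$ and put $\xi=\ell-\delta$. Then $F_0$ is $\mathbf 1_{\xi\ge0}-\xi/\tau$ in (a), and a nonzero multiple of $|\xi|-\xi^2/\tau$ in (b).

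To a function $v$ associate the operator $\mathsf T_v$ on $L^2(0,\tau)$ with kernel $v(\ell_0+t+r)$. Its Hilbert--Schmidt norm is at most $\|v\|_{L^2}$, and its operator norm is at most $\|v\|_{L^1}$. The singular values of $\mathsf T_{F_0}$ are the numbers $\tau|\hat F_0(k)|$. The operator $\mathsf T_{F-\tilde F}$ differs from $\mathsf T_{F_0}$ by an operator of rank at most $n+4$. Its $j$th singular value is therefore at least $c(j+n+4)^{-s-1/2}$, and both bounds follow.\epf

\begin{proposition}\label{sharp}
Let $(F,s)$ be as in (a), (b) or (c). Put $K=(F,0)$ and $g=(0,F(1-\cdot))$, so that $K,g\in\B^s$. For $\tilde F\in\mathcal E_n$, let $\tilde Y,\tilde V$ correspond to the kernel $(\tilde F,0)$.
\begin{enumerate}
\item[(i)] There is a problem satisfying Assumptions \ref{A} and \ref{B} such that, for all $n$ and all $\tilde F\in\mathcal E_n$,
\[
\tilde V-V=\E|Y_1-\tilde Y_1|^2\ge cn^{-2s}.
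\]
\item[(ii)] There is a problem satisfying both assumptions, except for the conditions on $H$, such that $V-\tilde V\ge cn^{-s-1/2}$ for all $n$ and all $\tilde F\in\mathcal E_n$.
\end{enumerate}
\end{proposition}
\pf Write $y=(y_1,y_2)$.

(i) Take $b=y_2$, $\sigma=1$, $\lambda=f=0$ and $\phi(y)=(y_1-1-\|F\|_{L^2}^2)^2$. Then $dS_t=F(1-t)dt+dW_t$. The first component of $\tilde Y_1$ has mean $\langle\tilde F,F\rangle$ and variance $\|\tilde F\|_{L^2}^2$. Hence $\tilde V=(\langle\tilde F-F,F\rangle-1)^2+\|\tilde F\|_{L^2}^2$, and
\[
\tilde V-V=\langle\tilde F-F,F\rangle^2+\|\tilde F-F\|_{L^2}^2=\E|Y_1-\tilde Y_1|^2 .
\]

(ii) Take $U=[-1,1]$, $b=\lambda=u$, $\sigma=1$, $f=-uy_2$ and $\phi=y_1$, so that $H=-|z-y_2|$. The cost is $\E\int_0^1(\tilde F-F)(1-t)\,u_t\,dt$. Hence $V=0$ and $\tilde V=-\|\tilde F-F\|_{L^1}$.

In both cases Lemma \ref{hankel} concludes the proof.\epf

The exponent $2s$ in Theorem \ref{main} is thus optimal, even if the approximating kernel is chosen nonlinearly and with knowledge of the problem. For $s>1/2$, part (ii) shows that this exponent can fail for bang-bang control. These lower bounds concern the replacement of the kernel in a given equation, not arbitrary Markov models.

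\section{Application to moving averages and pointwise delays}\label{s5}
We return to \eqref{intro}, with $K$ and $g$ given by \eqref{Kg}.

\subsection{Optimal control}
In the setting of \cite{FT}, $\mu$ has a locally square integrable density apart from an atom at zero, and $g$ is bounded. Then $K\in H^1(0,1)\subset\B^1$, so Theorem \ref{main}(i) always applies with $s=1$. It applies with $s=3/2$ if the density has bounded variation. For smooth drift control we obtain more.

\begin{corollary}\label{cor}
Let Assumptions \ref{A} and \ref{B} hold, and let $\mu$ be a finite measure with compact support. Suppose that on compact intervals the initial path $x$ agrees with a bounded function in $B^{1/2}_{2,\infty}(\R)$. Then $|V-V^n|\le Cn^{-1}$. If, apart from an atom at zero, $\mu$ has a density of bounded variation, then $|V-V^n|\le Cn^{-3}$.
\end{corollary}
\pf A function $v\in L^2(\R)$ belongs to $B^{1/2}_{2,\infty}$ exactly when $\|v(\cdot+\tau)-v\|_{L^2}\le C|\tau|^{1/2}$. The bounded functions of this kind form an algebra. It contains the compactly supported functions of bounded variation, and it is stable under convolution with finite measures. So $\bar x=x(\cdot\wedge0)$ lies locally in this algebra, and both $K$ and $g=\mu*\bar x$ belong to $\B^{1/2}$.

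In the second case, the atom at zero only adds constants to $K$ and $g$, so we may discard it. The distributional derivative $\mu'$ is then a finite measure. Hence $K'$ and $g'=\mu'*\bar x$ belong to $\B^{1/2}$, and $K,g\in\B^{3/2}$. Apply Theorem \ref{main}(ii).\epf

The condition on $x$ holds for paths of locally bounded variation, for $\frac12$-H\"older paths, and for almost every Brownian path \cite{Ro}.

\subsection{Optimal stopping}
Suppose that there is no control, that $g$ is bounded, and that the reward at a stopping time $\tau\le1$ is a function of $(\tau,Y_\tau)$, bounded at $y=0$ and uniformly Lipschitz in $y$. The values of the stopping problems for \eqref{state} and \eqref{markov} differ by at most $C\,\E\sup_t|Y_t-Y^n_t|$. By Theorem \ref{main}(i), this is $O(n^{-s+\varepsilon})$ when $K\in\B^s$. For American options on a moving average of a diffusion with Lipschitz coefficients, as in \cite{BTW,FT}, the error is therefore $O(n^{-3/2+\varepsilon})$. We do not know whether this order can be doubled.

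\end{document}
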